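# Limits of Dimension Reduction in Multi-armed Direct Learning with Convex Losses Tailored to the Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angle-based direct learning (AD-learning) estimates an individualized treatment rule for $K$ treatments by fitting $K-1$ decision functions. We ask how far this number can be lowered, to $r$ say, when the convex loss, the treatment code and the decoder may all be chosen with full knowledge of the population. Outcomes lie in $[0,1]$, and errors are measured as the surrogate risk tends to its infimum. We show that the best probability of recommending an optimal treatment that can be guaranteed is exactly $(r+1)/K$. It is attained by running AD-learning on $r+1$ treatments and discarding the others. Up to any fixed tolerance, a single population forces this bound for every $r$ and every convex loss, although its outcome model is linear and its best treatment leads by a margin independent of $K$. Consequently, the worst-case value reduction tends to zero if and only if $(r+1)/K\to1$. When $r$ exceeds a constant multiple of $\log K$, one minus this value reduction has order $(r/K)^{1/3}$ up to logarithmic factors, and AD-learning with a reduced code attains that order. The lower bounds also hold for every linear rule of rank at most $r$, at every sample size.

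**Keywords:** Convex calibration dimension; Low rank decision rules; Multi-armed treatments; Simplex coding; Value reduction

## 1 Introduction

An individualized treatment rule (ITR) uses a patient's covariates to select one of $K$ treatments. Many methods estimate such a rule by fitting several decision functions under a convex loss and then decoding the fitted vector into a treatment. The AD-learning of Qi et al. (2020) codes the treatments by the vertices of a regular simplex, following Wu and Lange (2010) and Zhang and Liu (2014). It fits $K-1$ functions and recommends the vertex with the least angle to the fitted vector. By Theorem 1 of Qi et al. (2020), the value reduction vanishes with the prediction error.

With many treatments, one would like to fit fewer functions. Model (15) of Qi et al. (2020) encourages this through a nuclear norm penalty, and Ma et al. (2023) learn groups of similar treatments. In both approaches the reduced representation is learned from the population. A relevant lower bound must therefore allow the method to depend on the population.

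Existing lower bounds for general convex losses do not allow this. Ramaswamy and Agarwal (2016) proved that a convex surrogate that is calibrated for all $K$-class problems needs $K-1$ dimensions. Finocchiaro et al. (2021) developed the underlying argument, which finds a large affine set of distributions with a common minimizer. Zhang (2026) gives a recent bound of this type for a multi-label loss. Struminsky et al. (2018) and Nueve et al. (2024) studied what particular inconsistent surrogates can still achieve, and Ramaswamy et al. (2015) showed that $\lceil\log_2K\rceil$ dimensions can suffice when a reject option is available. In the general lower bounds, the unfavorable distribution is chosen after the loss, and a method that knew this distribution would have no difficulty with it. In fact, if a population has finitely many vectors of mean outcomes, one generic linear combination of the means separates them all.

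Lower bounds for a fixed input distribution are known for linear measurements, where a large coordinate is hidden in Gaussian noise (Price and Woodruff (2011), Arias-Castro et al. (2013)). We borrow that idea. However, the minimizer of a convex loss is a nonlinear function of the mean outcomes, so those bounds do not apply to it.

In this paper we fix the population first, and then allow any convex loss in $r$ variables and any decoder. For outcomes in $[0,1]$, we obtain three results on the limiting errors in the least favorable population.

1. The smallest misclassification rate is exactly $1-(r+1)/K$.
2. The smallest value reduction tends to zero if and only if $(r+1)/K\to1$. Thus $K-1$ cannot be lowered by any constant factor, even with a learned code.
3. For $r\ge96\log(4K)$, one minus the smallest value reduction has order $(r/K)^{1/3}$, up to logarithmic factors.

The first result strengthens the $K-1$ bound of Ramaswamy and Agarwal (2016) in two ways. One population works against all losses, and the fraction of patients affected is determined exactly for each $r$. We are not aware of an earlier version of it, even for linear codes.

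Section 2 describes the learners. Section 3 constructs the unfavorable populations and states the main lemmas. Section 4 gives the theorems, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Direct Learning with $r$ Decision Functions

Vectors and matrices are written in boldface, $\mathbf e_a$ is the $a$-th coordinate vector, and $\mathbb I$ is the indicator function. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

A *population* is a distribution of covariates $\mathbf x$, treatment $A\in\{1,\dots,K\}$ and outcome $R\in[0,1]$, with assignment probabilities $\pi(a,\mathbf x)>0$. A patient's *profile* is the vector $\mathbf m(\mathbf x)$ with entries $m_a(\mathbf x)=\mathbf E[R\mid\mathbf x,A=a]$. An ITR $d$ has value $V(d)=\mathbf E[m_{d(\mathbf x)}(\mathbf x)]$, and $d_0$ denotes an optimal ITR. The value reduction of $d$ is $V(d_0)-V(d)$. Its misclassification rate is the probability that $d(\mathbf x)$ does not maximize $m_a(\mathbf x)$.

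### 2.1 The Convex Learning Framework

A *learner with $r$ functions* consists of a nonempty convex set $\mathcal U\subseteq\mathbb R^r$, a finite nonnegative loss $\ell(\mathbf u,A,R)$ that is convex in $\mathbf u\in\mathcal U$, and a decoder $\psi:\mathcal U\to\{1,\dots,K\}$. All three are Borel measurable, and no smoothness is assumed. The risk of a measurable $\mathcal U$-valued function $\mathbf f$ is

$$
\mathcal R(\mathbf f)=\mathbf E\Big[\frac{\ell(\mathbf f(\mathbf x),A,R)}{\pi(A,\mathbf x)}\Big],\tag{1}
$$

which we require to be finite for some $\mathbf f$. This covers AD-learning for continuous and binary outcomes, as well as outcome weighted learning with any nonnegative convex surrogate.

Call $(\mathbf f_n)$ a minimizing sequence if $\mathcal R(\mathbf f_n)\to\inf\mathcal R$. The *limiting misclassification rate* $\mathrm{Err}$ is the supremum, over minimizing sequences, of the upper limit of the misclassification rate of $\psi\circ\mathbf f_n$. The *limiting value reduction* $\mathrm{Red}$ is defined in the same way. In particular, suppose that a learner satisfies a bound

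$$
V(d_0)-V(\psi\circ\mathbf f)\le\delta+\Psi\big(\mathcal R(\mathbf f)-\inf\mathcal R\big)\quad\text{for all }\mathbf f,
$$

where $\Psi$ is continuous at zero and $\Psi(0)=0$. Then $\delta\ge\mathrm{Red}$. Theorem 1 of Qi et al. (2020) is such a bound with $r=K-1$ and $\delta=0$.

For $1\le r\le K-1$, we study

$$
\mathrm{Err}^*(K,r)=\sup_{\text{populations}}\ \inf_{\text{learners}}\mathrm{Err},\qquad
\mathrm{Red}^*(K,r)=\sup_{\text{populations}}\ \inf_{\text{learners}}\mathrm{Red},\tag{2}
$$

where the learners have $r$ functions. The learner is chosen after the population. Convexity is essential here, since the nonconvex loss $R\,\mathbb I(u\ne A)$ solves every problem with one function.

### 2.2 AD-learning with a Reduced Code

Take code vectors $\mathbf w_1,\dots,\mathbf w_K\in\mathbb R^r$ and a nonempty set $\mathcal T$ of treatments. The *coded AD-learner* uses

$$
\ell(\mathbf u,A,R)=\|KR\,\mathbf w_A-\mathbf u\|^2,\qquad \psi(\mathbf u)=\operatorname*{argmax}_{a\in\mathcal T}\mathbf w_a^T\mathbf u,\tag{3}
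$$

with ties broken by index. If the codes in $\mathcal T$ have unit length, $\psi$ is the least angle rule.

**Lemma 1.** *The conditional risk of (3) has the unique minimizer $\mathbf f^*(\mathbf x)=\sum_am_a(\mathbf x)\mathbf w_a$. Along any minimizing sequence, the recommended treatment maximizes $\mathbf w_a^T\mathbf f^*(\mathbf x)$ over $a\in\mathcal T$ with probability tending to one.*

All of our upper bounds are attained by learners of this form.

## 3 Populations with a Hidden Best Treatment

Our lower bounds use *linear Bernoulli populations*. In these, $\mathbf x=(1,\mathbf m)$ for a random vector $\mathbf m\in[0,1]^K$, the treatment is uniformly randomized, and $R$ is Bernoulli with mean $m_A$. The linear model of AD-learning is then correctly specified. Writing $\ell_{ai}(\mathbf u)=\ell(\mathbf u,a,i)$, the conditional risk of a learner is

$$
L_{\mathbf m}(\mathbf u)=\sum_{a=1}^K\{m_a\ell_{a1}(\mathbf u)+(1-m_a)\ell_{a0}(\mathbf u)\}.
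$$

### 3.1 Reduction to Smooth Losses

A *smooth model* consists of smooth, strongly convex functions $g_{a0},g_{a1}$ on $\mathbb R^r$, for $a=1,\dots,K$, and a bounded probability density $\chi$ on $\mathbb R^r$. Let $G_{\mathbf m}=\sum_a\{m_ag_{a1}+(1-m_a)g_{a0}\}$. The output $\mathbf u$ of the model solves $\nabla G_{\mathbf m}(\mathbf u)=\boldsymbol\zeta$, where $\boldsymbol\zeta$ has density $\chi$ and is independent of the patient. This is the objective perturbation device of Chaudhuri et al. (2011). Since $\nabla G_{\mathbf m}$ is a diffeomorphism of $\mathbb R^r$, the density of $\mathbf u$ given $\mathbf m$ is

$$
\chi(\nabla G_{\mathbf m}(\mathbf u))\,\det\mathbf H(\mathbf m,\mathbf u),\qquad \mathbf H(\mathbf m,\mathbf u)=\nabla^2G_{\mathbf m}(\mathbf u).\tag{4}
$$

**Lemma 2.** *Consider a linear Bernoulli population in which each patient has a unique best treatment $J$. Suppose that $\mathbf P[\psi(\mathbf u)\ne J]\ge\delta$ for every smooth model on $\mathbb R^r$ and every Borel decoder $\psi$. Then every learner with $r$ functions has $\mathrm{Err}\ge\delta$.*

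Let $\mathbf W(\mathbf u)$ be the $r\times K$ matrix with columns $\nabla g_{a1}(\mathbf u)-\nabla g_{a0}(\mathbf u)$. The first factor of (4) is unchanged when $\mathbf m$ moves along $\ker\mathbf W(\mathbf u)$, which has dimension at least $K-r$. To control the second factor, define

$$
\bar{\mathbf H}=\sum_{a,i}\nabla^2g_{ai},\qquad \mathbf M_{ai}=\bar{\mathbf H}^{-1/2}\,\nabla^2g_{ai}\,\bar{\mathbf H}^{-1/2},\qquad \lambda_a=\mathrm{Tr}(\mathbf M_{a0}+\mathbf M_{a1}).
$$

These depend only on $\mathbf u$, and $\sum_a\lambda_a=r$. Moreover, $\mathbf H\succeq\omega\bar{\mathbf H}$ whenever $\mathbf m\in[\omega,1-\omega]^K$.

### 3.2 Shifting One Treatment

For an integer $k\ge4$, let $p_k$ be the density proportional to $(1-y^2)^k$ on $(-1,1)$, and put $\epsilon_k=(4/5)^k$. We have $\int_{-1}^1(1-y^2)^k\,dy\ge\frac12(15/16)^k$ and $(1-|y|)^{-2}\le4(1-y^2)^{-2}$. Hence, for $y\sim p_k$,

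$$
\mathbf E\big[(1-|y|)^{-2}\,\mathbb I(|y|>1/2)\big]\le\frac{4(3/4)^{k-2}}{\frac12(15/16)^k}\le15\epsilon_k.\tag{5}
$$

Let $J$ be uniform on $\{1,\dots,K\}$, let $y_1,\dots,y_K$ have density $p_k$, and let $s_1,\dots,s_K\in(0,\sigma]$ be identically distributed scales. All of these variables are independent. For a baseline function $\beta$ and a shift $\theta$, set

$$
m_b=\beta(s_b)+s_b\{y_b+\theta\,\mathbb I(b=J)\},\qquad b=1,\dots,K.\tag{6}
$$

Given a smooth model, let $Q_\theta$ be the law of $(J,\mathbf s,\mathbf y,\mathbf u)$, and let $\mathbf E_0$ denote expectation under $Q_0$. Under $Q_0$, the index $J$ is independent of $(\mathbf s,\mathbf y,\mathbf u)$.

Let $\mathcal E(\mathbf u)\subseteq\ker\mathbf W(\mathbf u)$ be a Borel family of subspaces, and let $\mathbf S=\mathrm{diag}(\mathbf s)$. Denote by $\mathbf P_\perp=(P_{ab})$ the orthogonal projection onto the orthogonal complement of $\mathbf S^{-1}\mathcal E(\mathbf u)$. When $P_{JJ}$ is small, a shift of treatment $J$ can be offset by small changes in the other treatments that leave $\mathbf u$ fixed. The next lemma makes this quantitative.

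**Lemma 3.** *Suppose that (6) lies in $[\omega,1-\omega]^K$, with $\omega>0$, for all $\mathbf y\in[-1,1]^K$ and all $\theta$ in an interval $I$ containing zero. There are random variables $U$ and $M\ge0$ such that, for every $\theta\in I$ and every event $\mathcal G$ determined by $(J,\mathbf s,\mathbf u)$,*

$$
Q_\theta(\mathcal G)\ge\mathbf E_0\big[e^{\theta U-\theta^2M}\,\mathbb I(\theta^2M\le1)\,\mathbb I_{\mathcal G}\big],\tag{7}
$$

$$
\mathbf E_0[M\,\mathbb I_{\mathcal G}]\le16k\,\mathbf E_0[P_{JJ}\mathbb I_{\mathcal G}]+60k\epsilon_k+\frac{\sigma^2r}{\omega^2K}.\tag{8}
$$

### 3.3 Treatment Effects on Many Scales

Lemma 3 suffices when $r/K$ is small. For larger $r$, a learner could spread its functions evenly over the treatments, so that no $P_{JJ}$ is small. We prevent this by letting the effects range over many orders of magnitude.

Let $L\ge k^2$ and $\kappa=k/L\le1/4$. In (6), take

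$$
s_b=e^{L(\xi_b-2)}\ \text{ with }\xi_b\sim p_k,\qquad\beta(s)=\tfrac12-3s.\tag{9}
$$

Lemma 3 then applies with $\sigma=e^{-L}$, $\omega=1/4$ and $I=[-5,5]$. Put $z_b=\frac12-m_b$, which is positive when $\theta\le0$, and choose

$$
\mathcal E(\mathbf u)=\{\mathbf v\in\ker\mathbf W(\mathbf u):v_b=0\text{ whenever }\lambda_b(\mathbf u)>1/\epsilon_k\}.
$$

Let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathrm{diag}(\mathbf z)^{-1}\mathcal E(\mathbf u)$. Its diagonal entries $\tau_b\in[0,1]$ are leverage scores, and they sum to $\dim\mathcal E(\mathbf u)$. At most $r\epsilon_k$ indices have $\lambda_b>1/\epsilon_k$, so

$$
\bar\tau:=\mathbf E_0[\tau_J]\ge(K-r)/K-\epsilon_k.\tag{10}
$$

**Lemma 4.** *Under (9), every smooth model satisfies $\mathbf E_0[\tau_J(1-\tau_J)]\le8\kappa\bar\tau+C\epsilon_k$.*

Thus most leverage scores are close to zero or one. On the scale of a patient's own treatment effects, every convex learner behaves as if it ignored about $K-r$ treatments, or more. The proof integrates by parts along a weighted Newton direction of the logarithmic barrier. The calculus of barriers and leverage scores is familiar from interior point methods (Vaidya (1996)).

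## 4 Theoretical Limits of Dimension Reduction

Throughout this section, write

$$
\rho=1-\frac{r+1}{K}.
$$

We begin with the misclassification rate.

**Theorem 1.** *(a) For every population and $1\le r\le K-1$, some coded AD-learner with $r$ functions has $\mathrm{Red}\le\mathrm{Err}\le\rho$.*

*(b) For every $K\ge3$ and $\eta,\epsilon\in(0,1/2]$, there is a linear Bernoulli population with the following two properties. For every patient, the best mean outcome exceeds all others by at least*

$$
\exp\{-C\eta^{-1}\log^2(1/\epsilon)\}.\tag{11}
$$

*For every $1\le r\le K-2$, every learner with $r$ functions has*

$$
\mathrm{Err}\ge(1-\eta)\rho-\epsilon.\tag{12}
$$

The population in (b) does not depend on $r$. The margin (11) is small, but it does not depend on $K$. This allows us to pass from misclassification to value.

**Corollary 1.** *For $1\le r\le K-2$,*

$$
\mathrm{Err}^*(K,r)=\rho,\qquad\exp\{-C\log^2(2/\rho)\}\le\mathrm{Red}^*(K,r)\le\rho.\tag{13}
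$$

*Along any sequence with $1\le r\le K-1$, we have $\mathrm{Red}^*(K,r)\to0$ if and only if $(r+1)/K\to1$.*

**Remark 1.** *The bound (12) also holds for $K$-class classification. Take $\mathbf m$ from Theorem 1(b), with class probabilities $\mathbf m/\sum_am_a$. A nonnegative convex surrogate $\phi(\mathbf u,a)$ has the same minimizing sequences as the loss $R\,\phi(\mathbf u,A)$, because $\sum_am_a\in[K/4,3K/4]$ under (9). Hence, on one classification problem, every $r$-dimensional surrogate of this kind has limiting disagreement with the Bayes rule at least $(1-\eta)\rho-\epsilon$.*

When $r/K$ is small, the value reduction can be nearly the whole range of the outcome. The next theorem describes how much can be retained.

**Theorem 2.** *Let $1\le r\le K-1$.*

*(a) There is a linear Bernoulli population on which every learner with $r$ functions has*

$$
\mathrm{Red}\ge1-C\Big\{\frac rK\log\frac{eK}r\Big\}^{1/3}.\tag{14}
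$$

*(b) If $r\ge96\log(4K)$, then for every population some coded AD-learner with $r$ functions has*

$$
\mathrm{Red}\le1-\frac{c}{\log^2(4K)}\Big(\frac rK\Big)^{1/3}.\tag{15}
$$

**Remark 2.** *The two criteria favor different codes. Discarding all but $r+1$ treatments is optimal for the worst-case misclassification rate. However, it has value reduction $1-(r+1)/K$ when $\mathbf m$ is a uniformly chosen coordinate vector. The code used for (15) shares its $r$ dimensions among more treatments and replaces $r/K$ by its cube root, up to logarithms. By (14), no convex loss improves this exponent.*

Our definitions take the least favorable minimizing sequence. Some convention of this kind is necessary, because every function minimizes the zero loss. When the minimizer is unique, the bounds apply to the minimizer itself.

**Corollary 2.** *In the populations of Theorems 1(b) and 2(a), the right sides of (12) and (14) are lower bounds for, respectively, the misclassification rate and the value reduction of the following rules.*

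*(a) Any rule $\psi\circ\mathbf f^*$ with $\psi$ Borel, where $\mathbf f^*(\mathbf x)$ is the almost surely unique minimizer of the conditional risk of a learner with $\mathcal U=\mathbb R^r$.*

*(b) Any rule $\psi(\mathbf B^T\mathbf x)$ with $\psi$ Borel and $\mathrm{rank}(\mathbf B)\le r$.*

Part (b) holds for all such $\mathbf B$ and $\psi$ at once. It therefore applies to Model (15) of Qi et al. (2020), with any sample size and tuning parameter, whenever the fitted matrix has rank at most $r$.

## 5 Conclusion

For outcomes in $[0,1]$, the $K-1$ functions of AD-learning cannot be reduced by a constant factor without a worst-case value reduction that stays bounded away from zero. This remains true when the convex loss is designed with full knowledge of the population. A low rank method therefore needs structure beyond a linear outcome model and a margin for the best treatment.

Three questions remain. First, the bounds on $\mathrm{Red}^*$ in (13) do not match, so we have not determined its rate as $\rho\to0$. Second, Theorem 2 leaves a logarithmic gap, and its upper bound needs $r\ge96\log(4K)$. Third, the Cox partial likelihood used for survival outcomes is not of the form (1), and our results do not cover it.

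## Appendix

### Proof of Lemma 1

Expanding the square shows that the conditional risk is $K\|\mathbf u-\mathbf f^*(\mathbf x)\|^2$ plus a term free of $\mathbf u$. A minimizing sequence therefore converges to $\mathbf f^*$ in probability. For each $\mathbf x$, every $\mathbf u$ close enough to $\mathbf f^*(\mathbf x)$ is decoded to a maximizer of $\mathbf w_a^T\mathbf f^*(\mathbf x)$ over $\mathcal T$. The claim follows. ∎

### Proof of Lemma 2

Fix a learner and $t>0$, and put $L^*(\mathbf m)=\inf_{\mathcal U}L_{\mathbf m}$. For any $\nu<1$, nonnegativity of the losses gives $L_{\mathbf m'}\ge\nu L_{\mathbf m}$ for all $\mathbf m'$ near $\mathbf m$. Hence $L^*$ is lower semicontinuous on $[0,1]^K$.

A finite convex function has the same infimum over $\mathcal U$ as over its relative interior. For each $\mathbf m$, choose a point of the relative interior at which $L_{\mathbf m}<L^*(\mathbf m)+t$. The same point satisfies this inequality on a neighborhood of $\mathbf m$. By compactness, there is a polytope $\mathcal U_0$ in the relative interior with $\min_{\mathcal U_0}L_{\mathbf m}\le L^*(\mathbf m)+t$ for all $\mathbf m$.

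The $2K$ losses have a common Lipschitz constant $\Lambda$ on $\mathcal U_0$. Let $\mathbf u^\circ$ denote the point of $\mathcal U_0$ nearest to $\mathbf u$, and define

$$
\hat\ell_{ai}(\mathbf u)=\min_{\mathbf v\in\mathcal U_0}\{\ell_{ai}(\mathbf v)+\Lambda\|\mathbf u-\mathbf v\|\}+(\Lambda+1)\|\mathbf u-\mathbf u^\circ\|.
$$

This function is convex and Lipschitz on $\mathbb R^r$. It equals $\ell_{ai}$ on $\mathcal U_0$, and it is everywhere at least $\ell_{ai}(\mathbf u^\circ)+\|\mathbf u-\mathbf u^\circ\|$.

For $h\in(0,1)$, obtain $g_{ai}$ by mollifying $\hat\ell_{ai}$ with uniform error at most $h$ and adding $h\|\mathbf u\|^2$. Let $\chi$ be uniform on the ball of radius $h$, and put $b_0=\max_{\mathcal U_0}\|\mathbf v\|$. The output $\mathbf u$ minimizes $G_{\mathbf m}(\mathbf u)-\boldsymbol\zeta^T\mathbf u$. So for every $\mathbf v\in\mathcal U_0$,

$$
L_{\mathbf m}(\mathbf u^\circ)-Kh-hb_0\le G_{\mathbf m}(\mathbf u)-\boldsymbol\zeta^T\mathbf u\le L_{\mathbf m}(\mathbf v)+Kh(1+b_0^2)+hb_0.
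$$

For small $h$, this gives $L_{\mathbf m}(\mathbf u^\circ)\le L^*(\mathbf m)+2t$ for all $\mathbf m$ and all $\|\boldsymbol\zeta\|\le h$.

Apply the hypothesis to the decoder $\mathbf u\mapsto\psi(\mathbf u^\circ)$. By Fubini's theorem, some fixed $\boldsymbol\zeta$ gives misclassification rate at least $\delta$. For this $\boldsymbol\zeta$, the function $\mathbf f(\mathbf x)=\mathbf u^\circ$ is continuous, and its risk is within $2t$ of the infimum. Letting $t\to0$ produces the required minimizing sequence. ∎

### Proof of Lemma 3

Put $\mathbf v=\mathbf S(\mathbf I-\mathbf P_\perp)\mathbf e_J\in\mathcal E(\mathbf u)$ and $\mathbf N_a=\mathbf M_{a1}-\mathbf M_{a0}$. Define

$$
T=\sum_b\frac{P_{bJ}^2}{(1-|y_b|)^2},\qquad D=\omega^{-2}\Big\|\sum_av_a\mathbf N_a\Big\|_F^2,\qquad M=4kT+D.
$$

Condition on $(J,\mathbf s)$. Let $p(\mathbf y)=\prod_bp_k(y_b)$, and let $\mathbf m$ denote (6) at $\theta=0$. Write $Q_\theta(\mathcal G)$ as an integral over $(\mathbf y,\mathbf u)$ using (4). For each fixed $\mathbf u$, replace the variable $\mathbf y$ by $\mathbf y-\theta\mathbf P_\perp\mathbf e_J$. This is a translation, and it does not affect $\mathcal G$.

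After the substitution, the profile is $\mathbf m+\theta\mathbf v$. Since $\mathbf W(\mathbf u)\mathbf v=\mathbf 0$, the factor involving $\chi$ is the same as under $Q_0$. Where both are positive, the ratio of the new integrand to the $Q_0$ density is $e^{F(\theta)}$, with

$$
F(t)=\log\frac{p(\mathbf y-t\mathbf P_\perp\mathbf e_J)}{p(\mathbf y)}+\log\frac{\det\mathbf H(\mathbf m+t\mathbf v,\mathbf u)}{\det\mathbf H(\mathbf m,\mathbf u)}.
$$

Suppose that $\theta^2M\le1$, and let $t$ lie between $0$ and $\theta$. Then $|tP_{bJ}|\le(1-|y_b|)/2$ for all $b$. Thus $\mathbf y-t\mathbf P_\perp\mathbf e_J\in(-1,1)^K$. The vector $\mathbf m+t\mathbf v$ is the profile (6) for this point and shift $t$, so it lies in $[\omega,1-\omega]^K$.

Since $(\log p_k)''(y)\ge-2k(1-|y|)^{-2}$, the first term of $F$ has second derivative at least $-8kT$. The matrix $\mathbf H$ is affine in $t$, with derivative $\dot{\mathbf H}=\bar{\mathbf H}^{1/2}(\sum_av_a\mathbf N_a)\bar{\mathbf H}^{1/2}$. The second term of $F$ therefore has second derivative

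$$
-\|\mathbf H^{-1/2}\dot{\mathbf H}\mathbf H^{-1/2}\|_F^2\ge-D,
$$

because $\mathbf H\succeq\omega\bar{\mathbf H}$. With $U=F'(0)$, Taylor's theorem gives $F(\theta)\ge\theta U-\theta^2M$. Discarding the rest of the integral proves (7).

For (8), note that $\sum_bP_{bJ}^2=P_{JJ}$, so

$$
T\le4P_{JJ}+\sum_bP_{bJ}^2(1-|y_b|)^{-2}\,\mathbb I(|y_b|>1/2).
$$

Under $Q_0$, the average of $P_{bJ}^2$ over $J$ is $P_{bb}/K\le1/K$. By (5), the last sum has mean at most $15\epsilon_k$.

Next, $\mathbf 0\preceq\mathbf M_{ai}\preceq\mathbf I$ implies $\|\mathbf N_a\|_F^2\le\mathrm{Tr}(\mathbf M_{a0}^2+\mathbf M_{a1}^2)\le\lambda_a$. For each matrix position $(i,j)$, apply the contraction $\mathbf I-\mathbf P_\perp$ to the vector with entries $s_a(\mathbf N_a)_{ij}$. Summing over positions gives

$$
\sum_{J=1}^K\Big\|\sum_as_a(\mathbf I-\mathbf P_\perp)_{aJ}\mathbf N_a\Big\|_F^2\le\sum_as_a^2\|\mathbf N_a\|_F^2\le\sigma^2r.
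$$

Thus $\mathbf E_0D\le\sigma^2r/(\omega^2K)$, and (8) follows. ∎

### Proof of Lemma 4

Under $Q_0$, the variables $\log z_b=\log s_b+\log(3-y_b)$ are independent with a common density $\varphi$. Let $\varphi_0$ be the density of $\log s_b$. Both densities are $C^3$, compactly supported, and positive in the interior of their supports. Put

$$
\alpha_b=(\log\varphi)'(\log z_b),\qquad\alpha_b'=(\log\varphi)''(\log z_b),\qquad\gamma_b=1-\alpha_b.
$$

At the point $\log s_b$, direct differentiation gives

$$
|\varphi_0'/\varphi_0|\le\kappa(1-|\xi_b|)^{-1},\qquad|\varphi_0''/\varphi_0|\le2\kappa^2(1-|\xi_b|)^{-2}.
$$

Since $\varphi$ is a convolution of $\varphi_0$, the ratios $\varphi'/\varphi$ and $\varphi''/\varphi$ are the conditional means of $\varphi_0'/\varphi_0$ and $\varphi_0''/\varphi_0$ given $z_b$. Jensen's inequality and $\kappa\le1/4$ yield

$$
|\alpha_b|+|\alpha_b'|\le|\alpha_b|+\alpha_b^2+|\varphi''/\varphi|\le2\kappa\,\mathbf E_0\big[(1-|\xi_b|)^{-2}\mid z_b\big].\tag{16}
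$$

In particular, $\mathbf E_0\gamma_b^2\le C$ and $\mathbf E_0|\alpha'_b|\le C$ by (5).

Fix $\mathbf u$. If $\mathcal E(\mathbf u)=\{\mathbf 0\}$, all the terms below vanish. Otherwise, take a matrix whose columns are an orthonormal basis of $\mathcal E(\mathbf u)$, and denote its rows by $\mathbf n_b^T$. Using this basis for coordinates on each translate of $\mathcal E(\mathbf u)$, define the vector field

$$
\mathbf Y=\boldsymbol\Gamma^{-1}\sum_b\frac{\gamma_b\mathbf n_b}{z_b},\qquad\boldsymbol\Gamma=\sum_b\frac{\mathbf n_b\mathbf n_b^T}{z_b^2}.
$$

With $\mathbf h=\boldsymbol\Pi\boldsymbol\gamma$, we have $\mathbf n_b^T\mathbf Y=z_bh_b$ and $\tau_b=\mathbf n_b^T\boldsymbol\Gamma^{-1}\mathbf n_b/z_b^2$. Differentiating the equation $\boldsymbol\Gamma\mathbf Y=\sum_b\gamma_b\mathbf n_b/z_b$ shows that the Jacobian matrix of $\mathbf Y$ is

$$
\boldsymbol\Gamma^{-1}\sum_b(2h_b-\gamma_b-\alpha_b')\frac{\mathbf n_b\mathbf n_b^T}{z_b^2}.
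$$

Therefore $\operatorname{div}\mathbf Y=\sum_b\tau_b(2h_b-\gamma_b-\alpha_b')$.

The joint density of $(\mathbf z,\mathbf u)$ is $\prod_b\{\varphi(\log z_b)/z_b\}$ times (4). Along $\mathbf Y$, the logarithm of the product has derivative $-\boldsymbol\gamma^T\mathbf h=-\|\mathbf h\|^2$. The factor involving $\chi$ is constant on each translate of $\mathcal E(\mathbf u)$.

Let $\Delta$ be the derivative of $\log\det\mathbf H$ along $\mathbf Y$. Since $\mathbf H\succeq\bar{\mathbf H}/4$, we have $|\partial\log\det\mathbf H/\partial m_b|\le4\lambda_b$. Also $h_b=0$ when $\lambda_b>1/\epsilon_k$, and $z_b\le4e^{-L}\le4\epsilon_k^2$. Hence

$$
|\Delta|\le4\sum_b\lambda_bz_b|h_b|\le16\epsilon_k\sqrt K\,\|\boldsymbol\gamma\|,\qquad\mathbf E_0|\Delta|\le C\epsilon_kK.
$$

On each translate, the product of $\mathbf Y$ and the joint density extends by zero to a compactly supported $C^1$ field, because $\gamma_b\varphi=\varphi-\varphi'$. Its divergence integrates to zero. Now integrate over the translates and over $\mathbf u$, which the moment bounds above permit. We obtain

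$$
\mathbf E_0\Big[2\boldsymbol\tau^T\mathbf h-\|\mathbf h\|^2-\sum_b\tau_b(1-\alpha_b+\alpha_b')+\Delta\Big]=0.
$$

Since $2\boldsymbol\tau^T\mathbf h-\|\mathbf h\|^2\le\|\boldsymbol\tau\|^2$, it follows that

$$
\mathbf E_0\sum_b\tau_b(1-\tau_b)\le\mathbf E_0\sum_b\tau_b(\alpha_b-\alpha_b')+C\epsilon_kK.
$$

By (16), (5) and $\tau_b\le1$, the first term on the right is at most $8\kappa K\bar\tau+30\kappa\epsilon_kK$. Dividing by $K$ completes the proof. ∎

### Proof of Theorem 1

*Part (a).* Let $\mathcal T$ contain the $r+1$ most probable values of $d_0(\mathbf x)$, so that $\mathbf P[d_0(\mathbf x)\in\mathcal T]\ge(r+1)/K$. Code these treatments by the unit vertices of a centered regular simplex in $\mathbb R^r$, and code the others by zero. For $a\in\mathcal T$,

$$
\mathbf w_a^T\mathbf f^*=\Big(1+\frac1r\Big)m_a-\frac1r\sum_{b\in\mathcal T}m_b.
$$

Lemma 1 gives $\mathrm{Err}\le\rho$. Since outcomes lie in $[0,1]$, we also have $\mathrm{Red}\le\mathrm{Err}$.

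*Part (b).* Use (6) and (9) with $\theta=5$, where $k$ and $L$ are chosen below. Then $m_J>\frac12+e^{-3L}$, and all other means are below $\frac12$. By Lemma 2, it suffices to bound $Q_5[\psi(\mathbf u)\ne J]$ for an arbitrary smooth model and decoder. Put $\delta=\kappa\bar\tau+\epsilon_k$, and define

$$
\mathcal G=\{P_{JJ}\le1/42,\ \psi(\mathbf u)\ne J\},\qquad\mathcal G'=\{\tau_J\ge1/2,\ \psi(\mathbf u)\ne J\}.
$$

The first event is determined by $(J,\mathbf s,\mathbf u)$. The second is determined by $(J,\mathbf z,\mathbf u)$ and is used only under $Q_0$ and $Q_{-5}$.

We first compare these events. If $\mathcal E(\mathbf u)\ne\{\mathbf 0\}$, then

$$
1-\tau_J=\min_{\mathbf 0\ne\mathbf v\in\mathcal E(\mathbf u)}\frac{\sum_{b\ne J}v_b^2/z_b^2}{\sum_bv_b^2/z_b^2},
$$

and $P_{JJ}$ is given by the same formula with $\mathbf s$ in place of $\mathbf z$. Otherwise both quantities equal one. Under $Q_0$ and $Q_{-5}$, all ratios $z_b/s_b$ lie in $[2,9]$. So $P_{JJ}$ and $1-\tau_J$ are within a factor $21$ of each other, and $\mathcal G\subseteq\mathcal G'$ under both laws.

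On $\mathcal G$ we have $P_{JJ}\le42\tau_J(1-\tau_J)$. On $\mathcal G'\setminus\mathcal G$ we have $\tau_J(1-\tau_J)\ge c$. Lemma 4 and (8) therefore give

$$
Q_0(\mathcal G)\ge Q_0(\mathcal G')-C\delta,\qquad\mathbf E_0[M\,\mathbb I_{\mathcal G}]\le Ck\delta.\tag{17}
$$

Furthermore, $Q_0[\psi(\mathbf u)=J]=1/K$, and $\tau-2\tau(1-\tau)\le\mathbb I(\tau\ge1/2)\le2\tau$ on $[0,1]$. Thus

$$
\bar\tau-1/K-C\delta\le Q_0(\mathcal G')\le2\bar\tau.\tag{18}
$$

Next we show that lowering treatment $J$ has little effect. Given $J$ and $y_J$, changing $\theta$ from $0$ to $-5$ adds $\log\{(8-y_J)/(3-y_J)\}\in[0,2]$ to $\log z_J$. This is equivalent to shifting $\xi_J$ by at most $2/L\le1/4$. On $[-3/4,3/4]$ we have $|(\log p_k)'|\le4k$. Hence the shifted law, restricted to the event that the original $|\xi_J|$ is at most $1/2$, is bounded by $e^{8\kappa}$ times the unshifted law. The complementary event has probability at most $4\epsilon_k$ by (5). The conditional law of $\mathbf u$ given $(J,\mathbf z)$ does not depend on $\theta$, so

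$$
Q_{-5}(\mathcal G)\le Q_{-5}(\mathcal G')\le e^{8\kappa}Q_0(\mathcal G')+4\epsilon_k\le Q_0(\mathcal G')+C\delta.\tag{19}
$$

Now add (7) for $\theta=5$ and $\theta=-5$. Since $e^{5U}+e^{-5U}\ge2$ and $e^{-t}\,\mathbb I(t\le1)\ge1-t$,

$$
Q_5(\mathcal G)+Q_{-5}(\mathcal G)\ge2Q_0(\mathcal G)-50\,\mathbf E_0[M\,\mathbb I_{\mathcal G}].
$$

Combining this with (17)–(19) gives an absolute constant $C_1\ge1$ such that

$$
Q_5[\psi(\mathbf u)\ne J]\ge Q_5(\mathcal G)\ge\Big(1-\frac{C_1k^2}L\Big)\bar\tau-\frac1K-C_1k\epsilon_k.
$$

Choose $k$ with $4\le k\le C\log(1/\epsilon)$ and $(C_1k+1)\epsilon_k\le\epsilon$, and set $L=2C_1k^2/\eta$. These choices do not depend on $r$ or $K$. By (10), the right side is at least

$$
\rho-\frac\eta2\cdot\frac{K-r}K-\epsilon.
$$

For $r\le K-2$ we have $(K-r)/K\le2\rho$, which proves (12). The margin $e^{-3L}$ satisfies (11). ∎

### Proof of Corollary 1

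The upper bounds are Theorem 1(a). Letting $\eta,\epsilon\to0$ in (12) gives $\mathrm{Err}^*\ge\rho$. With $\eta=1/2$ and $\epsilon=\rho/4$, every learner has $\mathrm{Err}\ge\rho/4$, and each error costs at least $\exp\{-C\log^2(4/\rho)\}$. This proves (13). The last statement follows, since $\mathrm{Red}^*(K,K-1)=0$. ∎

### Proof of Theorem 2

*Part (a).* Put $k=\lceil5\log(eK/r)\rceil$, so that $\epsilon_k\le r/(eK)$, and let $\sigma=(kr/K)^{1/3}$. We may assume $\sigma\le1/8$, because otherwise (14) is trivial for large $C$.

In (6), take $s_b=\sigma$, $\beta=3\sigma$ and shift $\Theta=1/\sigma-5\ge1$. Then $m_J\ge1-3\sigma$, and all other means are at most $4\sigma$. Apply Lemma 3 with $I=[-1,\Theta]$, $\omega=\sigma$ and $\mathcal E(\mathbf u)=\ker\mathbf W(\mathbf u)$. Since $\mathbf P_\perp$ has rank at most $r$, (8) gives

$$
\bar M:=\mathbf E_0M\le40kr/K.
$$

Let $\tilde U=U\,\mathbb I(M\le1)$. Use (7) with $\mathcal G$ the whole space. Adding the cases $\theta=\pm1$ and using $2\cosh U\ge2+U^2$ gives $2\ge2-2\bar M+e^{-1}\mathbf E_0\tilde U^2$. The case $\theta=-1$ alone gives $1\ge1-\bar M-\mathbf E_0\tilde U$. Hence

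$$
\mathbf E_0\tilde U^2\le2e\bar M,\qquad\mathbf E_0\tilde U\ge-\bar M.
$$

Let $\mathcal B=\{\Theta^2M\le1,\ \psi(\mathbf u)\ne J\}$ and $q=\Theta^2\bar M+1/K$. Markov's inequality gives $Q_0(\mathcal B^c)\le q$. On $\mathcal B$ we have $U=\tilde U$, so the Cauchy–Schwarz inequality gives

$$
\mathbf E_0[U\,\mathbb I_{\mathcal B}]\ge-\bar M-(2e\bar Mq)^{1/2}.
$$

By (7) with $\theta=\Theta$,

$$
Q_\Theta[\psi(\mathbf u)\ne J]\ge\mathbf E_0\big[(1+\Theta U-\Theta^2M)\,\mathbb I_{\mathcal B}\big]\ge1-(3+\sqrt{2e})\,q\ge1-C\sigma.
$$

The last step uses $q\le41kr/(\sigma^2K)=41\sigma$. Lemma 2 gives $\mathrm{Err}\ge1-C\sigma$ for every learner. Each error costs at least $1-7\sigma$, which proves (14).

*Part (b).* Write $\Lambda=\log(4K)$ and $n_0=r/(96\Lambda)\ge1$. We draw a code at random in three steps.

1. Choose $p$ uniformly from the grid $\{2^{-j}:0\le j\le\lceil\log_2(4K)\rceil\}$.
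2. Put each treatment in $\mathcal T$ independently with probability $p$.
3. For $a\in\mathcal T$, give $\mathbf w_a$ independent symmetric entries $\pm r^{-1/2}$. Set the other codes to zero.

If $\mathcal T$ is empty, replace it by $\{1\}$. For a profile $\mathbf m$, define the gain as the smallest $m_a$ among the maximizers of $\mathbf w_a^T\mathbf f^*$ over $\mathcal T$. We show that the expected gain is at least $c(r/K)^{1/3}\Lambda^{-2}$ whenever $\max_am_a\ge1/2$. Every other profile loses at most $1/2$ under any rule. Fubini's theorem and Lemma 1 then give, for each population, a fixed code satisfying (15).

Fix a profile with $\max_am_a\ge1/2$. Put $S=\|\mathbf m\|^2$ and $N(h)=\#\{a:m_a\ge h\}$. We claim that, conditionally on any grid value $p\le n_0h^2/S$,

$$
\mathbf E[\text{gain}\mid p]\ge\frac h{16}\min\{1,pN(h)\}.\tag{20}
$$

Order the treatments by decreasing mean. With probability at least $\frac12\min\{1,pN(h)\}$, the first selected treatment $a$ has $m_a\ge h$. Condition on this $a$. By Markov's inequality, with probability at least $1/2$,

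$$
\sum_{b\in\mathcal T}m_b^2\le m_a^2+2pS\le3n_0m_a^2.
$$

Given such a set $\mathcal T$ and $b\in\mathcal T$, the difference $\mathbf w_b^T\mathbf f^*-m_b$ is, conditionally on $\mathbf w_b$, a weighted sum of independent signs. Its squared weights sum to at most $3n_0m_a^2/r$. By Hoeffding's inequality, its absolute value exceeds $m_a/4$ with probability at most $2e^{-r/(96n_0)}=1/(2K)$. So with probability at least $1/2$ all these differences are at most $m_a/4$ in absolute value, and then the gain is at least $m_a/2\ge h/2$. This proves (20).

Every $p^*\ge1/(4K)$ admits a grid value in $[\frac12\min\{1,p^*\},p^*]$. Put $t=(S/K)^{1/2}\ge(4K)^{-1/2}$. We apply (20) twice.

First take $h=1/2$ and $p^*=n_0/(4S)$. For some grid value, the expected gain is at least $c\min\{1,n_0/(Kt^2)\}$.

Second, $S=\int_0^12hN(h)\,dh$, and the interval $[0,t/2]$ contributes at most $S/4$. Hence some $h\in[t/2,1]$ satisfies $h^2N(h)\ge S/(3\Lambda)$. Take $p^*=h^2/S\ge1/(4K)$. For some grid value, the expected gain is at least $ct/\Lambda$.

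The larger of these two bounds is at least $c(n_0/K)^{1/3}\Lambda^{-2/3}\ge c(r/K)^{1/3}\Lambda^{-1}$. The grid has at most $C\Lambda$ points and gains are nonnegative, so averaging over $p$ finishes the proof. ∎

### Proof of Corollary 2

(a) The proof of Lemma 2 shows that $\inf\mathcal R=\mathbf E L^*(\mathbf m)$. Along a minimizing sequence, the conditional excess risk therefore tends to zero in probability. For a finite convex function on $\mathbb R^r$ with a unique minimizer, any sequence of points whose values approach the minimum converges to that minimizer. Hence $\mathbf f_n\to\mathbf f^*$ in probability.

Given $t\in(0,1)$, choose compact sets $\mathcal C_a\subseteq\psi^{-1}(a)$ whose union contains $\mathbf f^*(\mathbf x)$ with probability at least $1-t$. Let $\psi'$ return the index of the nearest nonempty $\mathcal C_a$. These sets are disjoint and compact, so $\psi'$ equals $a$ on a neighborhood of $\mathcal C_a$. Thus

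$$
\limsup_n\mathbf P[\psi'(\mathbf f_n)\ne\psi(\mathbf f^*)]\le t
$$

for every minimizing sequence. Apply the theorems to the learner with decoder $\psi'$, and let $t\to0$.

(b) Since $\mathbf x=(1,\mathbf m)$, the vector $\mathbf B^T\mathbf x$ is an affine function of $\sum_am_a\mathbf w_a$ for some $\mathbf w_1,\dots,\mathbf w_K\in\mathbb R^r$. The claim follows from Lemma 1 and part (a). ∎

## References

E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59(1):472–481, 2013.

K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *Journal of Machine Learning Research*, 12:1069–1109, 2011.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. *arXiv:2102.08218*, 2021.

H. Ma, D. Zeng, and Y. Liu. Learning optimal group-structured individualized treatment rules with many treatments. *Journal of Machine Learning Research*, 24, 2023.

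E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. *arXiv:2402.10818*, 2024.

E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In *IEEE Symposium on Foundations of Computer Science*, 2011.

Z. Qi, D. Liu, H. Fu, and Y. Liu. Multi-armed angle-based direct learning for estimating optimal individualized treatment rules with various outcomes. *Journal of the American Statistical Association*, 115(530):678–691, 2020.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17(14):1–45, 2016.

H. G. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with a reject option. *arXiv:1505.04137*, 2015.

K. Struminsky, S. Lacoste-Julien, and A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. *arXiv:1810.11544*, 2018.

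P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.

T. T. Wu and K. Lange. Multicategory vertex discriminant analysis for high-dimensional data. *The Annals of Applied Statistics*, 4(4):1698–1721, 2010.

C. Zhang and Y. Liu. Multicategory angle-based large-margin classification. *Biometrika*, 101(3):625–640, 2014.

M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. *arXiv:2608.13549*, 2026.

The random sign codes and the subsampling at geometric rates in the proof of Theorem 2(b) are standard sketching ideas, taken from the following two papers.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *International Colloquium on Automata, Languages and Programming*, 2002.

P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. In *ACM Symposium on Theory of Computing*, 2005.
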